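# The Price of Strategyproofness by Construction: Affine Maximizers Are Worst-Case Optimal Auction Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated mechanism design often searches a family of auctions in which every parameter vector is dominant-strategy incentive compatible (DSIC), individually rational (IR) and feasible. Affine Maximizer Auctions (AMAs) and their correlation-aware extension with opt-out are such families. They are efficient but not fully expressive, and one may hope for a family that keeps their guarantees and loses nothing. We determine exactly how much must be lost.

We compare an arbitrary polynomial-time family with the truthful auctions that have small circuits. The family gets polynomially more parameters than the circuit has gates, and it is trained optimally. For additive values in $\{0,\dots,K\}$, the best fraction of revenue that any such family can guarantee is exactly $1/(1+\frac12+\dots+\frac1K)$, unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, in which case it is $1$. The former value is attained by VCG with a single reserve price. The impossibility holds on distributions where a small truthful network extracts almost the entire surplus.

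We then restrict the comparison to networks that output explicit menus. Under the same assumption, correlation between bidders still forces a constant loss: no family guarantees more than $4/5$, even for one item. A correlation-aware extension of VCG guarantees $1/4$ for any number of items.

## 1 Introduction

Differentiable economics obtains auctions by optimizing over a parameterized family. One line of work uses general networks and enforces the constraints during or after training. RegretNet (Dütting et al., 2024) penalizes profitable misreports, and GemNet (Wang et al., 2024) repairs over-allocation by integer programming. A second line builds the constraints into the family, most often through AMAs (Sandholm & Likhodedov, 2015; Curry et al., 2023; Duan et al., 2023). Curry et al. call an architecture that is exactly strategyproof, general and fully expressive the "holy grail" of the area.

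Sun et al. (2026) show that AMAs can lose revenue when bidders are correlated. Their Correlation-Aware AMA (CA-AMA) adds a payment that depends on the other bids, and it needs neither a search for misreports nor an integer program. They concede that it is not fully expressive, and argue that it lies on a Pareto front between expressiveness, exact guarantees and practical performance. This raises a basic question: *is the trade-off real, or has the right architecture not been found yet?*

Universal approximation does not settle this question, since it permits exponential size. Lower bounds against the optimal auction do not settle it either, since that auction may have no short description at all (Dughmi et al., 2014). To isolate the cost of building in the guarantees, we compare with truthful auctions that *do* have small networks. The following example shows where a cost can come from.

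**Example 1.1.** One bidder wants a bundle of $B$ items. With probability $1/2$, the bundle is drawn from a "low" family and each item in it is worth $1$. Otherwise it is drawn from a "high" family and each item in it is worth $2$.

If all the bundles are nearly disjoint, the seller can price each near its value and earn about $3B/2$. If the high bundles can be matched with nearly identical low bundles, no truthful auction earns much more than $B$. Now suppose that every parameter vector of an architecture is truthful. Revenue can be checked by sampling, so a parameter vector that earns $1.1B$ is a short *proof* that no such matching exists.

We construct exponentially large families for which such a proof would refute an instance of an NP-complete problem. The main difficulty is that, when the instance is unsatisfiable, a small circuit must find the bidder's favorite bundle at *every* valuation. We achieve this with a code whose decoder relies on unsatisfiability without having to verify it.

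The result is a sharp threshold (Theorems 3.1 and 3.3). Unless the polynomial hierarchy collapses, no architecture with built-in guarantees has a better worst-case ratio than an AMA with one parameter. We also study networks with explicit menus, for which DSIC is automatic and only feasibility is in doubt. Here a CA-AMA-style architecture loses a constant factor (Proposition 4.1), and bidder correlation makes a constant loss unavoidable (Theorem 4.2). Thus neither of the two expensive steps that CA-AMA avoids can be removed for free.

Section 2 defines architectures and their guarantees. Section 3 gives the threshold, Section 4 treats menu networks, and Section 5 concludes. Related work and all proofs are in the appendices.

## 2 Preliminary

There are $n$ additive bidders and $m$ items. Bidder $i$ has valuation $v_i\in\{0,\dots,K\}^m$. The profile $V=(v_1,\dots,v_n)$ is drawn from a distribution $\mathcal F$, which may be arbitrarily correlated, and $V_{-i}$ omits bidder $i$. Dividing by $K$ gives a grid in the usual domain $[0,1]^{n\times m}$. We write $H_K=\sum_{k=1}^K1/k$.

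### 2.1 Revenue-Maximizing Auction Design

An auction maps $V$ to an allocation $g(V)\in[0,1]^{n\times m}$ and payments $p_i(V)\ge0$.

**Definition 2.1 (Valid auction).** An auction is *valid* if the following hold for all $V$, $i$, $j$ and $v_i'$.

- DSIC: $v_i\cdot g_i(V)-p_i(V)\ge v_i\cdot g_i(v_i',V_{-i})-p_i(v_i',V_{-i})$.
- IR: $v_i\cdot g_i(V)\ge p_i(V)$.
- Feasibility: $\sum_i g_{ij}(V)\le1$.

The revenue is $\mathrm{REV}_{\mathcal F}=\mathbb E\sum_ip_i(V)$. For a valid auction it is at most the surplus $\mathrm{SW}_{\mathcal F}=\mathbb E\sum_j\max_iv_{ij}$.

An auction has *size $s$* if a Boolean circuit with at most $s$ gates, inputs included, computes it exactly. For fixed $K$, a ReLU network of size polynomial in $s$ can simulate this circuit.

### 2.2 Auction Architectures

An *architecture* is a polynomial-time algorithm that takes $n,m,K$, a parameter string $\theta$ and a profile $V$. It outputs an allocation and payments in $[0,mK]$. The algorithm may use polynomial advice, so it can be any polynomial-size circuit family. It may also use random coins. Its expected output defines the auction $\mathcal M_\theta$.

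**Definition 2.2 (Safe).** An architecture is *safe* if $\mathcal M_\theta$ is valid for every $\theta$.

An AMA selects the allocation $A$ from its menu that maximizes $\sum_iw_i\,v_i\cdot A_i+\lambda_A$, and charges weighted VCG payments. CA-AMA adds a fee $p_i^{\mathrm{Cor}}(V_{-i})$, and its post-processed version lets each bidder opt out. AMAs and post-processed CA-AMAs are safe architectures whenever the maximization takes polynomial time.

**Remark 2.3 (Certification).** The definition also covers training followed by verification. Let $\theta$ consist of a network and a certificate of its validity, in any sound proof system with polynomial-time checking. Run the network if the certificate is accepted, and sell nothing otherwise. This architecture is safe.

**Definition 2.4 (Guarantee).** An architecture has *guarantee $\alpha$* against a class of valid auctions if there is a polynomial $P$ with the following property. For every auction $\mathcal M$ of size $s$ in the class and every $\mathcal F$, some $\theta$ with $|\theta|\le P(s)$ satisfies
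$$\mathrm{REV}_{\mathcal F}(\mathcal M_\theta)\ge\alpha\,\mathrm{REV}_{\mathcal F}(\mathcal M).$$

The parameter only has to exist. It may depend on $\mathcal M$ and $\mathcal F$, and finding it may take unlimited time and data. Our lower bounds therefore concern expressiveness alone.

We use the assumption $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. If it fails, the polynomial hierarchy collapses to its third level (Yap, 1983).

## 3 The Optimal Guarantee of Safe Architectures

This section first gives distributions on which a safe architecture must fail. It then shows that the bound is attained by an AMA, and that the complexity assumption is necessary.

### 3.1 Every Safe Architecture Fails on Some Distribution

**Theorem 3.1.** *Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. Fix $K\ge2$, $\epsilon\in(0,1)$, a safe architecture and a polynomial $P$. For infinitely many $s$, there is a one-bidder distribution $\mathcal F$ with values in $\{0,\dots,K\}$ such that:*

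1. *some valid auction of size $s$ earns at least $(1-\epsilon)\,\mathrm{SW}_{\mathcal F}$;*
2. *every $\mathcal M_\theta$ with $|\theta|\le P(s)$ earns at most $(1/H_K+\epsilon)\,\mathrm{SW}_{\mathcal F}$.*

With values in $\{0,1,2\}$, for example, a small truthful network earns $99\%$ of the surplus while the architecture earns at most $67\%$. As $K$ grows, the ratio tends to zero. Adding bidders with zero values gives the same result for every fixed $n$. The auction in the first part is defined by a menu, so it is also DSIC on the continuous domain. The proof is in Appendix B.

**Remark 3.2 (Approximate truthfulness).** Suppose every $\mathcal M_\theta$ is IR and feasible, but a misreport may gain up to $\tau\|v_i\|_1$. The same proof gives the second part with $(1+K\tau)/H_K$ in place of $1/H_K$. So building in a small bound on regret does not avoid the loss.

### 3.2 A Matching Affine Maximizer

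VCG with reserve $k$ sells each item by a second-price auction with reserve price $k$. It is the AMA with unit weights and a boost of $-k$ for each item sold, with ties resolved in favor of selling.

**Theorem 3.3.** *Fix $K\ge2$. Let $\alpha_K$ be the best guarantee of a safe architecture against all valid auctions with values in $\{0,\dots,K\}$, for arbitrary numbers of bidders and items. Then*
$$\alpha_K=\begin{cases}1/H_K&\text{if }\mathsf{coNP}\not\subseteq\mathsf{NP/poly},\\ 1&\text{if }\mathsf{coNP}\subseteq\mathsf{NP/poly}.\end{cases}$$
*In the first case, VCG with one reserve price attains $\alpha_K$.*

In particular, any fixed improvement over the reserve-price auction, for any one $K\geq 2$, would yield a safe architecture that represents every valid auction with polynomial overhead.

## 4 Menu Networks with Correlated Bidders

The auction in Theorem 3.1 has an exponentially large menu that is represented implicitly. We now turn to the explicit menus used in practice.

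A *menu network* is a circuit that maps $(i,V_{-i})$ to a list of pairs $(x,p)\in[0,1]^m\times\mathbb R_{\ge0}$ containing $(0,0)$. Bidder $i$ receives a utility-maximizing entry, with ties resolved by higher price and then by list order. Such a network is always DSIC and IR. It is valid if the chosen entries are feasible at every profile. Its size is the size of the circuit. In this section $K$ is part of the input and is written in binary.

### 4.1 Correlation-Aware Menus

Let $\beta_{ij}=\max_{i'\ne i}v_{i'j}$, with $\beta_{ij}=0$ if $n=1$. Given any menu network, valid or not, run each of the following auctions with probability $1/2$.

- Run VCG.
- Let each bidder $i$ choose an entry $(x,p)$ of her menu and a set $S$ of items. She receives $x$ restricted to $S$ and pays $p/2+\sum_{j\in S}\beta_{ij}x_j$.

If each menu has the single nonzero entry $(\mathbf 1,2p_i^{\mathrm{Cor}}(V_{-i}))$, the second auction is the opt-out CA-AMA built on VCG. The construction thus replaces one correlation-aware fee by a menu of such fees.

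**Proposition 4.1.** *This architecture is safe. If the given network is valid, the architecture earns at least $1/4$ of its revenue at every profile. Hence it has guarantee $1/4$ against valid menu networks.*

### 4.2 Feasibility by Construction Also Loses Revenue

**Theorem 4.2.** *Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$ and fix $\epsilon>0$. No safe architecture has guarantee $4/5+\epsilon$ against valid menu networks. This holds for one item, $O(1/\epsilon)$ correlated bidders, and menus with at most two entries.*

The obstruction comes from the fact that bidder $i$'s offer can depend only on $V_{-i}$. In our construction, the low-order digits of the bids carry shares of a zero-knowledge computation. Too many bidders receive offers only if their shares combine into a solution of an NP-complete problem. The proofs are in Appendix C.

## 5 Conclusion

The trade-off described by Sun et al. is unavoidable exactly when $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. Under that assumption, the optimal guarantee of a safe architecture is $1/H_K$, and the AMA family already contains an architecture that attains it. Against explicit menus, the optimal guarantee lies between $1/4$ and $4/5$. We leave its exact value open.

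These are worst-case results, and the polynomials in our constructions have large degree. Richer architectures can still do much better on particular distributions. A general guarantee above these bounds, however, must restrict the distributions, restrict the benchmark, or allow superpolynomial evaluation or verification.

## A Detailed Related Work

### A.1 Limits on Representing and Enforcing Truthfulness

The closest representation lower bound is that of Dughmi et al. (2014), who show that approximately optimal auctions can need exponentially long descriptions. Placing dissimilar bundles at different value scales comes from that work and from Briest et al. (2010). A bound on description length applies equally to safe and unrestricted networks, so it cannot separate them. In Theorem 3.1, the near-optimal auction is both short and fast.

Chawla et al. (2012), Gergatsouli et al. (2019) and arXiv:2612.35189 prove lower bounds for transformations that make an algorithm truthful through oracle access. Our architectures may read the circuit, receive advice tailored to the instance, or use an unrelated auction. Brânzei & Procaccia (2015) and Curry et al. (2020) study the verification of truthfulness. By Remark 2.3, our bounds apply to every sound method with short, efficiently checkable certificates.

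Gopalan et al. (2015) and Roughgarden & Talgam-Cohen (2015) also use complexity assumptions to rule out the existence of economic objects. To our knowledge, no earlier result separates all safe architectures from small truthful circuits.

### A.2 Auctions with Correlated Values

The logarithmic guarantee of a reserve price is standard; Likhodedov & Sandholm (2005) give logarithmic guarantees within the AMA family. Our contribution in Theorem 3.3 is its optimality.

Proposition 4.1 combines the lookahead idea of Ronen (2001) with the restriction to top bidders and the price discount used by Yao (2015). The distribution in Theorem 4.2 borrows from Dobzinski & Uziely (2018) the use of weak bidders whose low-order digits describe a strong bidder.

### A.3 Coding and Cryptographic Tools

The distance gap in Lemma B.2 is due to Austrin & Khot (2014), in the form given by Bhattiprolu et al. (2025). Amplifying such a gap by tensoring follows Dumer et al. (2003). Our tensor decoder adapts that of Gopalan et al. (2011). Lemma B.3 is a direct-product decoding statement in the tradition of Alon et al. (1992) and Impagliazzo et al. (2010). We combine these tools so that the hard instances with large distance are also efficiently decodable. Lemma C.1 is an instance of the "MPC in the head" technique of Ishai et al. (2007). We prove each of these lemmas in the form that we need.

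## B Omitted Proofs in Section 3

A *system* $\Phi$ is a list of equations $z^\top Q_lz=0$ in $z\in\mathbb F_2^r$ that includes $z_i^2+z_1z_i=0$ for every $i$. It is *satisfiable* if it has a nonzero solution. Every nonzero solution has $z_1=1$. Satisfiability is NP-complete: a NAND gate is $z_az_b+z_1z_c+z_1^2=0$, and a true output is $z_1z_o+z_1^2=0$.

Let $\mathcal L$ be the space of symmetric matrices $X\in\mathbb F_2^{r\times r}$ with $\sum_{a,b}(Q_l)_{ab}X_{ab}=0$ for all $l$. If $X_{11}=0$ throughout $\mathcal L$, Gaussian elimination shows that $\Phi$ is unsatisfiable. We exclude these easy systems from now on.

Weights and distances of words are fractions of their length. "Polynomial" means polynomial in $|\Phi|$, with a degree that may depend on the constants $K$ and $\epsilon$.

### B.1 Revenue as a Certificate

**Lemma B.1.** *Let $a<b$ be constants. Suppose that from $\Phi$ one can compute, in polynomial time, a number $B_\Phi>0$ and a distribution $\mathcal F_\Phi$. The distribution is given as a mixture, with rational weights, of constantly many sampling circuits. Suppose further that $nmK/B_\Phi$ is polynomially bounded, and that an architecture satisfies:*

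1. *if $\Phi$ is satisfiable, every $\theta$ earns at most $aB_\Phi$ on $\mathcal F_\Phi$;*
2. *for all but finitely many unsatisfiable $\Phi$, some $\theta$ of polynomial length earns at least $bB_\Phi$.*

*Then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

*Proof.* Given $(\Phi,\theta)$, estimate the revenue by sampling each component of the mixture and running the architecture. Accept if the estimate exceeds $(a+b)B_\Phi/2$.

Each sample lies in $[0,nmK]$. For any polynomial $L$, Hoeffding's inequality shows that polynomially many samples give error below $(b-a)B_\Phi/2$, except with probability $2^{-L}$. Choose $L$ so that, for a given length of $\Phi$, there are fewer than $2^L$ pairs $(\Phi,\theta)$ with $\theta$ within the length bound. Some fixed choice of coins then works for all these pairs.

Hard-wire those coins, the architecture's advice and the finitely many exceptions. Guessing $\theta$ now gives nondeterministic circuits of polynomial size for unsatisfiability. ∎

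### B.2 A Code That Is Decodable When the System Is Unsatisfiable

**Lemma B.2.** *Fix an integer $t\ge1$ and put $\rho_t=3^{1-t}/256$. From $\Phi$ one can compute, in polynomial time, a binary linear code $\mathcal C_t$ of length $M$ and a nonzero linear map $\operatorname{lab}:\mathcal C_t\to\mathbb F_2$ with the following properties.*

1. *If $\Phi$ is satisfiable, some $e\in\mathcal C_t$ has weight at most $4^{-t}$ and $\operatorname{lab}(e)=1$.*
2. *If $\Phi$ is unsatisfiable, $\mathcal C_t$ has distance at least $0.36^t$. Moreover, a circuit of polynomial size recovers any codeword from any word at distance less than $\rho_t$ from it.*

*Proof.*

**Part 1: A balanced code.** Let $q$ be the least power of two with $q\ge100r$. Identify $z\in\mathbb F_2^r$ with the polynomial $f_z$ whose coefficients are the entries of $z$. Define the linear encoding
$$Gz=\big(\operatorname{Tr}(u f_z(\alpha))\big)_{\alpha,u\in\mathbb F_q},$$
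where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. A nonzero $f_z$ has fewer than $q/100$ roots, and at each other $\alpha$ exactly half of the entries are $1$. So every nonzero codeword has weight in $[0.495,0.5]$.

This code is efficiently decodable from any error fraction below $1/16$. Fewer than a quarter of the blocks $\alpha$ have error fraction at least $1/4$. Exhaustive search recovers $f_z(\alpha)$ in all other blocks, and Reed–Solomon decoding then recovers $z$.

**Part 2: The case $t=1$.** Let $\mathcal C_1=\{GXG^\top:X\in\mathcal L\}$, let $N$ be its length, and set $\operatorname{lab}(GXG^\top)=X_{11}$. This is well defined because $G$ is injective. A nonzero solution $z$ gives the codeword $(Gz)(Gz)^\top$, which has label $1$ and weight at most $1/4$.

Suppose $\Phi$ is unsatisfiable. A symmetric matrix of rank one over $\mathbb F_2$ has the form $zz^\top$, so every nonzero $X\in\mathcal L$ has rank at least two. Then $GXG^\top$ has two independent columns $y,y'$. The words $y$, $y'$ and $y+y'$ are nonzero words of the balanced code. Hence the union of the supports of $y$ and $y'$ has relative size
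$$\tfrac12\big(\operatorname{wt}y+\operatorname{wt}y'+\operatorname{wt}(y+y')\big)\ge\tfrac32\cdot0.495.$$
Each row in this union is also a nonzero word of the balanced code. The total weight is therefore at least $\frac32\cdot0.495^2>0.36$.

If the error fraction is below $1/256$, fewer than $1/16$ of the rows have error fraction at least $1/16$. Decoding the rows and then the columns recovers the codeword.

**Part 3: Tensor powers.** Let $\mathcal C_t=\mathcal C_1^{\otimes t}$, of length $M=N^t$, with the tensor power of $\operatorname{lab}$ as its label. Weights of product words multiply, and so do minimum distances of linear codes. This proves everything except the existence of the decoder, which we build by induction on $t$.

Let $\Phi$ be unsatisfiable and $t\ge2$. Index words by $[N]\times[N]^{t-1}$. Fixing the first index of a codeword gives a *slice*, which lies in $\mathcal C_{t-1}$. Fixing the second gives a *line*, which lies in $\mathcal C_1$.

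Consider a word at distance less than $\rho_t$ from a codeword $c$. Call a slice *bad* if its error fraction is at least $\rho_{t-1}$, and a line *bad* if its error fraction is at least $\rho_1$. By Markov's inequality, fewer than $1/3$ of the slices and fewer than $3^{1-t}$ of the lines are bad.

Decode every slice and every line, replacing any output that is not a codeword by zero. All good slices and good lines are decoded correctly. Then perform the following trial.

1. Sample $h=\lceil40\ln(2M)\rceil$ slices independently and uniformly.
2. Discard every decoded line that disagrees with one of the sampled decoded slices.
3. Solve a linear system for a word of $\mathcal C_t$ that agrees with all remaining lines.

With probability at least $(2/3)^h=M^{-O(1)}$, all sampled slices are good. Condition on this event. No correctly decoded line is discarded. An incorrectly decoded line differs from the true line in at least $0.36N$ places. At least $(0.36-\frac13)N>N/40$ of these places lie in good slices. Such a line therefore survives with probability at most $(39/40)^h\le1/(2M)$.

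So, with conditional probability at least $1/2$, exactly the correct lines remain. In each slice, the discarded positions then form a fraction below $3^{1-t}$. This is less than the distance of $\mathcal C_{t-1}$, so step 3 has the unique solution $c$.

Since $2\rho_t<0.36^t$, success can be recognized by checking the distance to the received word. Polynomially many trials reduce the failure probability below $2^{-M}$. One fixed choice of coins then works for all received words within the decoding radius, which gives the circuit. ∎

The decoding radius is of order $3^{-t}$, while a solution produces a codeword of weight at most $4^{-t}$. The next step exploits the difference between these two rates.

### B.3 From Unique Decoding to List Recovery

Let $\Sigma=\mathbb F_2^{\lceil\log_2K\rceil}$. Let $\mathcal D\subseteq\Sigma^M$ consist of the words whose bit planes all lie in $\mathcal C_t$. Applying $\operatorname{lab}$ to each plane gives a surjective linear map $\operatorname{lab}:\mathcal D\to\Sigma$.

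Fix a constant $\delta\in(0,1/4]$ and put
$$d=\lceil11/(\delta^2\rho_t)\rceil.$$
For $T\in[M]^d$, write $c_T=(c_{T_1},\dots,c_{T_d})$.

**Lemma B.3.** *If $\Phi$ is unsatisfiable, a circuit of polynomial size does the following. Given sets $L_T\subseteq\Sigma^d$ of size at most $1/\delta$, one for each $T\in[M]^d$, it outputs a list containing every $c\in\mathcal D$ with $\Pr_T[c_T\in L_T]\ge\delta$.*

*Proof.* A *probe* consists of an open slot $i\in[d]$, together with a position in $[M]$ and a symbol in $\Sigma$ for each of the other slots. Filling the open slot with a position $j$ and a symbol $a$ yields a tuple $T$ and a string in $\Sigma^d$. The probe *votes for $a$ at $j$* if this string lies in $L_T$.

The circuit enumerates all sequences of $d$ probes. There are polynomially many, since $d$ is constant. For each sequence, it forms the word whose $j$-th symbol has the most votes at $j$, and decodes the bit planes of this word by Lemma B.2.

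Fix $c$ as in the statement. It suffices to find one sequence whose word has distance less than $\rho_t$ from $c$. Choose the open slots and positions of the $d$ probes independently and uniformly, and take their symbols from $c$. Choose $j\in[M]$ uniformly. Let $X$ be the number of votes for $c_j$ at $j$, divided by $d$. Let $Y$ be the total number of votes for other symbols at $j$, divided by $d$.

*Correct votes.* Put $f(T)=\mathbf 1[c_T\in L_T]$ and $f_i(j)=\mathbb E[f\mid T_i=j]$. Then $\mathbb EX=\mathbb Ef\ge\delta$. The functions $f_i(T_i)-\mathbb Ef$ are projections of $f$ onto mutually orthogonal subspaces, so $\sum_i\operatorname{Var}f_i\le1$. By convexity, $\mathbb E[X\mid j]=\frac1d\sum_if_i(j)$ has variance at most $1/d$. Given $j$, the variable $X$ is an average of $d$ independent indicators. Hence $\operatorname{Var}X\le2/d$, and Chebyshev's inequality gives
$$\Pr[X\le\delta/2]\le8/(\delta^2d).$$

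*Wrong votes.* For one probe, the filled tuple $T$ is uniform and independent of the open slot $i$. A wrong vote corresponds to an element of $L_T$ that differs from $c_T$ in slot $i$ and nowhere else. Each element of $L_T$ does so for at most one $i$. Hence $\mathbb EY\le1/(\delta d)$, and Markov's inequality gives
$$\Pr[Y\ge\delta/2]\le2/(\delta^2d).$$

The winning symbol is therefore wrong with probability at most $10/(\delta^2d)<\rho_t$. Some fixed sequence of probes achieves this bound over a uniform $j$. ∎

### B.4 Proof of Theorem 3.1

**Part 1: The distribution.** Take $\delta\le\min\{\epsilon/2,1/4\}$ to be a power of $1/2$. The quantity $\kappa:=d\,4^{-t}$ is $O(\delta^{-2}(3/4)^t)$. Fix a constant $t$ large enough that $K\kappa\le\epsilon/2$.

The items are the pairs $(T,a)\in[M]^d\times\Sigma^d$. The items with a common $T$ form a *group*, and there are $B=M^d$ groups. A word $c\in\mathcal D$ defines the bundle
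$$S_c=\{(T,c_T):T\in[M]^d\},$$
which contains one item from each group.

Choose distinct $\sigma_1,\dots,\sigma_K\in\Sigma$, and let $\mathcal D_k=\{c\in\mathcal D:\operatorname{lab}(c)=\sigma_k\}$. To sample $\mathcal F_\Phi$:

1. Draw a level in $[K]$ that is at least $k$ with probability $1/k$, for each $k\in[K]$.
2. Given level $k$, draw $c$ uniformly from $\mathcal D_k$.
3. Set $v=k\,\mathbf 1_{S_c}$.

Each $\mathcal D_k$ is a nonempty affine space with a computable basis, so it is easy to sample. The surplus is $H_KB$.

**Part 2: If $\Phi$ is unsatisfiable, a small valid auction earns $(1-2\delta)H_KB$.** Offer the following menu.

- *Free entries.* For any set of at most $\delta B$ groups, the bidder receives all items in those groups, and every other item with probability $\delta$. The price is $0$.
- *Paid entries.* For $k\in[K]$ and $c\in\mathcal D_k$, the bidder receives $S_c$ at price $(1-2\delta)kB$.

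The auction selects a utility-maximizing entry, with ties going to a higher price. It is therefore valid.

We show that it has polynomial size. Given any nonnegative valuation $v$, let $v_T$ be the total value of group $T$, and set
$$L_T=\{a:v_{(T,a)}>\delta v_T\}.$$
Then $|L_T|\le1/\delta$. Suppose $c_T\in L_T$ holds for at most $\delta B$ groups. The free entry that selects those groups is worth at least as much as $S_c$ in every group. Since $S_c$ has a positive price, it is not chosen.

Thus every optimal paid entry appears in the list of Lemma B.3. Membership in $\mathcal D_k$ is checked by linear algebra, and the best free entry is found by sorting the $v_T$. Comparing these polynomially many entries computes the auction exactly.

Now let $v=k\,\mathbf 1_{S_c}$ with $c\in\mathcal D_k$. The entry $S_c$ gives utility $2\delta kB$, and every free entry gives at most this much. Any other word $c'\in\mathcal D$ has distance at least $\rho_t$ from $c$. So
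$$|S_c\cap S_{c'}|\le(1-\rho_t)^dB\le\delta B,$$
and $S_{c'}$ gives utility at most $\delta kB$. The bidder therefore pays $(1-2\delta)kB$. The revenue is $(1-2\delta)H_KB\ge(1-\epsilon)\mathrm{SW}_{\mathcal F_\Phi}$.

**Part 3: If $\Phi$ is satisfiable, every valid auction earns at most $(1+\epsilon/2)B$.** Let $e$ be the codeword from Lemma B.2. Draw $c$ uniformly from $\mathcal D_1$, and define $c^k$ by
$$c^k_j=c_j+e_j(\sigma_k+\sigma_1).$$
Then $c^k$ is uniform in $\mathcal D_k$. All the words $c^k$ agree outside the support of $e$, and at most a fraction $\kappa$ of the tuples $T$ meet that support. Writing $S_k=S_{c^k}$, we get $|S_{k-1}\setminus S_k|\le\kappa B$.

Fix $c$. Let $x_k$ and $p_k$ be the allocation and payment of type $k\,\mathbf 1_{S_k}$. Put $a_k=x_k\cdot\mathbf 1_{S_k}\le B$ and $a_0=p_0=0$. For $k\ge2$, DSIC gives
$$ka_k-p_k\ \ge\ k\,x_{k-1}\cdot\mathbf 1_{S_k}-p_{k-1}\ \ge\ k(a_{k-1}-\kappa B)-p_{k-1}.$$
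Together with IR for $k=1$, this yields
$$\frac{p_k-p_{k-1}}k\le a_k-a_{k-1}+\kappa B\qquad(k\in[K]).\tag{1}$$
The level is at least $k$ with probability $1/k$, so the expected payment given $c$ is $\sum_k(p_k-p_{k-1})/k$. By (1), this is at most $a_K+K\kappa B\le(1+\epsilon/2)B$. Averaging over $c$ proves the claim.

**Part 4: Conclusion.** Let $s$ be an increasing polynomial in $|\Phi|$ that bounds the size in Part 2. Suppose that, for all but finitely many unsatisfiable $\Phi$, some $\theta$ with $|\theta|\le P(s)$ earns more than
$$(1/H_K+\epsilon)\,\mathrm{SW}_{\mathcal F_\Phi}\ge(1+\epsilon)B.$$
The architecture is safe, so Part 3 applies to every $\mathcal M_\theta$. Lemma B.1, with $a=1+\epsilon/2$ and $b=1+\epsilon$, gives $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. This contradicts the assumption. Hence infinitely many unsatisfiable systems satisfy both parts of the theorem. ∎

For Remark 3.2, note that $\|k\,\mathbf 1_{S_k}\|_1=kB$. Allowing regret $\tau\|v\|_1$ therefore replaces $\kappa$ by $\kappa+\tau$ in (1). Apply Lemma B.1 with both thresholds raised by $K\tau$.

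### B.5 Proof of Theorem 3.3

VCG with reserve $k$ earns $R_k\ge k\sum_j\Pr[\max_iv_{ij}\ge k]$. Hence $\sum_{k=1}^KR_k/k\ge\mathrm{SW}_{\mathcal F}$, and some $k$ has $R_k\ge\mathrm{SW}_{\mathcal F}/H_K$. This architecture is safe, so $\alpha_K\ge1/H_K$.

If $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, Theorem 3.1 gives $\alpha_K\le(1/H_K+\epsilon)/(1-\epsilon)$ for every $\epsilon\in(0,1)$. So $\alpha_K=1/H_K$.

Now suppose $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. Validity of an auction circuit is in $\mathsf{coNP}$, since a profile and a misreport witness any violation. Validity therefore has certificates of polynomial length that circuits of polynomial size can check. The architecture of Remark 2.3 then represents every valid auction with polynomial overhead, so $\alpha_K\ge1$. No guarantee exceeds $1$, because a posted price extracts the full surplus from one bidder with a known value. ∎

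## C Omitted Proofs in Section 4

### C.1 Proof of Proposition 4.1

In the second auction, bidder $i$'s options depend only on $V_{-i}$ and include taking nothing for free. For every entry, the set $S=\{j:v_{ij}>\beta_{ij}\}$ is optimal, and the auction uses this set. These sets are disjoint across bidders. The auction is therefore valid and takes polynomial time. The same holds for its mixture with VCG. Parameter strings that do not encode a network, or outputs that do not encode a menu, are read as the menu $\{(0,0)\}$.

Fix a profile. Let $(x_i^*,p_i^*)$ be bidder $i$'s choice in the given network, and $(x_i,p_i)$ her choice in the second auction. Put $\mu_i=\min(v_i,\beta_i)$, coordinatewise. Optimality of the two choices gives
$$v_i\cdot x_i^*-p_i^*\ge v_i\cdot x_i-p_i,$$
$$(v_i-\mu_i)\cdot x_i-p_i/2\ge(v_i-\mu_i)\cdot x_i^*-p_i^*/2.$$
Adding them and using $\mu_i\cdot x_i\ge0$, we get $p_i/2\ge p_i^*/2-\mu_i\cdot x_i^*$.

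Each $\mu_{ij}$ is at most the second-highest value for item $j$. If the network is valid, then $x^*$ is feasible, so $\sum_i\mu_i\cdot x_i^*$ is at most the VCG revenue. The revenues of the two auctions thus sum to at least $\frac12\sum_ip_i^*$. Each is run with probability $1/2$. ∎

### C.2 Sharing a Solution

Append the equation $z_1^2=1$ to $\Phi$. The result can be written as $Q(z,z)=\gamma$, where $Q$ is a vector-valued bilinear map over $\mathbb F_2$ and $\gamma$ is a fixed vector. It has a solution exactly when $\Phi$ is satisfiable.

Let $J$ be a set of at least three parties. A *view* of party $i$ consists of a share $\zeta_i\in\mathbb F_2^r$, vectors $a_{ij}$ and $b_{ji}$ for each $j\in J\setminus\{i\}$, and a copy of a list $y=(y_j)_{j\in J}$. A collection of views is *consistent* if all its copies of $y$ agree, $\sum_{j\in J}y_j=\gamma$, and
$$y_i=Q(\zeta_i,\zeta_i)+\sum_{j\in J\setminus\{i\}}(a_{ij}+b_{ji}),\qquad a_{ij}+b_{ij}=Q(\zeta_i,\zeta_j).\tag{2}$$
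The first equation is required for each party $i$ in the collection, and the second for each ordered pair of distinct parties in it.

**Lemma C.1.**

1. *If $\Phi$ is unsatisfiable, then for any views of all parties, there are at most two $i\in J$ such that the views of $J\setminus\{i\}$ are consistent.*
2. *For each $k\in J$, a polynomial-time sampler, given only $\Phi$, outputs consistent views of $J\setminus\{k\}$. If $\Phi$ is satisfiable, there is one distribution on the views of all parties that has each of these output distributions as a marginal.*

*Proof.* Each consistency condition involves at most two parties. If three choices of $i$ leave consistent collections, then every condition holds. Summing (2) gives
$$\gamma=\sum_{i,j}Q(\zeta_i,\zeta_j)=Q\Big(\sum_i\zeta_i,\sum_i\zeta_i\Big),$$
so $\Phi$ is satisfiable. This proves the first part.

The sampler draws $\zeta_i$, all $a_{ij}$, and $b_{ki}$ independently and uniformly, for every $i\ne k$. It defines $b_{ij}$ and $y_i$ for $i,j\ne k$ by (2), and defines $y_k$ by $\sum_jy_j=\gamma$. The output is consistent.

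Given a solution $z$, define the joint distribution as follows. Draw the shares uniformly subject to $\sum_i\zeta_i=z$, draw all $a_{ij}$ independently and uniformly, and define the rest by (2). Then $\sum_jy_j=\gamma$. For any $k$, the shares of the other parties are independent and uniform. Each $b_{ki}=a_{ki}+Q(\zeta_k,\zeta_i)$ is masked by its own uniform vector $a_{ki}$. So the variables drawn by the sampler are again independent and uniform, and they determine the views of $J\setminus\{k\}$ by the same formulas. ∎

### C.3 Proof of Theorem 4.2

**Part 1: The distribution.** Let $n\ge4$ be a constant power of two, and put $R=n^2$. There is one strong bidder $0$, and there are weak bidders $1,\dots,n$.

For each $k\in[n]$, take a separate copy $\Pi_k$ of the sharing scheme, with parties $[n]\setminus\{k\}$. The *record* of weak bidder $i$ lists her views in all $\Pi_k$ with $k\ne i$. Encode it as an integer $0\le\omega_i<2^L$, where $L$ is polynomial. Put $U=2nR\,2^L$ and $K=2RU$.

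Sample a profile as follows.

1. Choose a uniform pair of weak bidders and give both the value $U$. A weak bidder who reports $U$ is called *blank*.
2. Every $\Pi_k$ has a blank party. Use Lemma C.1 to sample the views of its non-blank parties, independently for each $k$.
3. Give each non-blank weak bidder the value $U+1+2R\omega_i+\xi_i$, where the $\xi_i$ are independent and uniform in $\{0,\dots,2R-1\}$. This value lies in $(U,(1+1/n)U]$.
4. Call the parity of the sum of the non-blank weak values the *state*. In the even state, $v_0=2U$. In the odd state, $v_0=2RU$ with probability $1/R$, and $v_0=2U$ otherwise.

Each state has probability $1/2$.

**Part 2: If $\Phi$ is unsatisfiable, a small valid menu network earns $(\frac52-\frac1{2R})U$.** For each bidder, compute a price $\pi$ from the non-blank reports of the weak bidders other than herself. Set $\pi=2U$ if their sum is even, and $\pi=2RU$ if it is odd. The offers are as follows.

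- Bidder $0$ is offered the item at price $\pi$ if exactly two weak bidders are blank.
- Weak bidder $i$ is offered half of the item at price $U/2$ if three conditions hold: exactly one other weak bidder $k$ is blank, the reported views of $[n]\setminus\{i,k\}$ in $\Pi_k$ are consistent, and $v_0<\pi$.

A non-blank report that does not encode a record counts as inconsistent. Every offer depends only on the other bids and is computable in polynomial time.

We check feasibility at an arbitrary profile.

- If exactly two weak bidders are blank, no other weak bidder has an offer. The two blank bidders have the same $\pi$ as bidder $0$, so they have offers only when bidder $0$ declines.
- If exactly one weak bidder $k$ is blank, neither $k$ nor bidder $0$ has an offer. By Lemma C.1 applied to $\Pi_k$, at most two other bidders have offers, each for half of the item.
- In all other cases, there are no offers.

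On the distribution, the network earns $2U$ in the even state and $2U+(1-1/R)U$ in the odd state. This gives the claimed revenue.

**Part 3: If $\Phi$ is satisfiable, every valid auction earns at most $(2+O(1/n))U$.** Let $W$ be the profile of the weak bidders, and let $x_i(W)$ be the allocation of weak bidder $i$ when $v_0=2U$. By DSIC, $x_i$ is nondecreasing in her own value. Let $x^{\rm even}$ and $x^{\rm odd}$ be the expectations of $\sum_{i\ge1}x_i(W)$ conditional on the state. We claim that
$$x^{\rm odd}\le x^{\rm even}+\frac4{n-1}+\frac nR.\tag{3}$$

First consider the blank bidders. By Lemma C.1, we can generate $W$ by drawing a profile $W^*$ with complete records for all weak bidders, and then making an independent uniform pair blank. Let $W^k$ and $W^{jk}$ be obtained from $W^*$ by making the indicated bidders blank. A blank value is lower than every value in $W^*$. Monotonicity and feasibility therefore give, for each $k$,
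$$\sum_{j\ne k}x_j(W^{jk})\le\sum_{j\ne k}x_j(W^k)\le1.$$
So the two blank bidders together receive at most $2/(n-1)$ in expectation. Conditional on the odd state, they receive at most $4/(n-1)$.

Next consider a non-blank bidder $i$, and fix all of $W$ except $\xi_i$. The state alternates along the $2R$ values of $\xi_i$, while $x_i$ is monotone and lies in $[0,1]$. Its averages over the two states therefore differ by at most $1/R$. Each state has conditional probability $1/2$, so this bound survives averaging over the fixed variables. Summing over $i$ proves (3).

In the even state, IR and feasibility bound the revenue by
$$2U(1-x^{\rm even})+(1+1/n)Ux^{\rm even}\le(2-x^{\rm even}+1/n)U.$$

In the odd state, fix $W$. Let $(x,p)$ and $(x',p')$ be the allocation and payment of bidder $0$ at values $2U$ and $2RU$. IR gives $p\le2Ux$, and DSIC gives $p'-p\le2RU(x'-x)$. Her expected payment is thus
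$$p+(p'-p)/R\le2Ux'\le2U.$$
By IR, the weak bidders pay at most $(x^{\rm odd}+1/R+1/n)U$ in expectation in this state.

Averaging over the two states and applying (3), with $R=n^2$, proves the bound.

**Part 4: Conclusion.** Choose $n=O(1/\epsilon)$ large enough that Part 3 gives at most $(2+\epsilon/2)U$, and that
$$\Big(\frac45+\epsilon\Big)\Big(\frac52-\frac1{2R}\Big)\ge2+\epsilon.$$
A safe architecture with guarantee $4/5+\epsilon$ would then satisfy Lemma B.1 with $B_\Phi=U$, $a=2+\epsilon/2$ and $b=2+\epsilon$. This would imply $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. ∎
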